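# Bilevel problems with convex quadratic lower level: the growth rate of the number of extreme points

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimistic bilevel problem over polyhedra, with a quasiconcave upper level objective function and a convex quadratic lower level one, is known to be solved at an extreme point of a polyhedron enlarged with the lower level multipliers. We determine the exponential order of the number of points that must be examined in the worst case. If the constraint region is bounded and is given by $p$ lower level and $r$ upper level inequalities, the convex hull of the inducible region has at most $(1+\sqrt2)^p\big((1+\sqrt5)/2\big)^r$ extreme points. Neither base can be lowered. In particular, $(1+\sqrt2)^{p-o(p)}$ extreme points can occur when the constraint region is a simplex, there are no upper level constraints and the follower minimizes the Euclidean norm. On these problems, an algorithm that accesses a concave upper level objective function only through evaluations needs that many of them in the worst case. For large $p$, any polyhedron whose extreme points supply an optimal solution for every linear upper level objective function needs more than $1.83p$ inequalities, whereas the known one has $2p$.

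**Keywords** Bilevel programming · Quadratic · Extreme point · Linear complementarity · Upper bound theorem

**Mathematics Subject Classification** 90C26 · 90C33 · 52B05

## 1 Introduction

In a bilevel problem a leader chooses $x_1\in\mathbb R^{n_1}$, and a follower replies with an optimal solution $x_2\in\mathbb R^{n_2}$ of a problem that depends on this choice. Bard [3] and Dempe [8] give general accounts. We consider the quasiconcave quadratic bilevel (QQB) problem under the optimistic approach:

$$\min_{x_1,x_2}\ f_1(x_1,x_2)\quad\text{s.t.}\quad (x_1,x_2)\in R, \tag{1a}$$

where $x_2$ solves

$$\min_{x_2}\ \tfrac12x_2^\top Qx_2+c(x_1)^\top x_2\quad\text{s.t.}\quad Ax_2\le b-Bx_1. \tag{1b}$$

Here $f_1$ is continuous and quasiconcave, $Q$ is symmetric positive semidefinite and $c$ is linear. The polyhedron $R$ is given by $r$ inequalities and any number of equations. The $p$ inequalities in (1b) define a polyhedron $S\subseteq\mathbb R^n$, where $n=n_1+n_2$. The constraint region $T=R\cap S$ and the follower's feasible sets are assumed to be bounded. The feasible set of (1), called the inducible region IR, is assumed to be nonempty.

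Savard [16] proved that a linear bilevel problem is solved at an extreme point of $T$. Calvete and Galé [5], and Calvete, Galé, Dempe and Lohse [6] in the presence of coupling constraints, extended this to quasiconcave objective functions with unique lower level solutions. The property fails for problem (1). However, by [6, Corollary 1], an optimal solution is found at a vertex of the enlarged polyhedron

$$E=\{(x_1,x_2,u): (x_1,x_2)\in T,\ Qx_2+c(x_1)+A^\top u=0,\ u\ge0\}, \tag{2}$$

and enumeration of these vertices is proposed there as a solution method. We ask how many points such a method must examine, and how much could be gained by replacing $E$ with another polyhedron. Put

$$\sigma=1+\sqrt2\approx2.414,\qquad \varphi=(1+\sqrt5)/2\approx1.618 .$$

McMullen's upper bound theorem [14] gives at most $\varphi^{2p+r}\approx2.618^p\varphi^r$ vertices for $E$. Work on parametric quadratic and complementarity problems mostly counts active sets, of which there are at most $2^p$; see Bemporad et al. [4] and Columbano et al. [7]. Murty [15] and Fathi [9] gave examples in which this order is attained. Joswig and Ziegler [11, Corollary 19] counted the facets of their neighborly cubical polytopes, which are projections of deformed $p$-cubes. Maximized over the dimension, that count has exponential order $\sigma^p$, but it concerns a parametric linear program with $2p$ constraints. The base $\sigma$ also appears in von Stengel's lower bound for the number of equilibria of bimatrix games [20]. As far as we know, the worst case for problem (1) has not been determined.

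We prove that conv IR has at most $\sigma^p\varphi^r$ extreme points, with no nondegeneracy assumption. This bound is attained up to a factor $(r+1)2^{O(\sqrt{p\log p})}$. For $r=0$ the examples have a simplex as constraint region. Over a simplex with $p$ facets, a quasiconcave follower with unique replies therefore leaves at most $p$ candidates, while a follower who minimizes $\|x_2\|^2$ can leave $\sigma^{p-o(p)}$.

The construction borrows the mirroring of a polytope from Babson et al. [2], and triangular deformations and deformed products from [11] and from Sanyal and Ziegler [17]. Two further difficulties have to be overcome. The complementarity system must come from a symmetric positive definite matrix, and its vertices must remain extreme after the multipliers are projected out.

Section 2 relates the extreme points of conv IR to the cost of solving (1). Section 3 contains the upper bounds and Sect. 4 the matching examples. Section 5 summarizes what is settled and what remains open.

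## 2 Extreme points of the convex hull of the inducible region

Write $x=(x_1,x_2)$ and $s=b-Bx_1-Ax_2$. A vertex of $E$ is *complementary* if $u^\top s=0$. Let $N_c$ be the number of complementary vertices of $E$, and let $N$ be the number of extreme points of conv IR. Neither number depends on $f_1$. Already in the plane, $N$ can exceed the number of vertices of $T$.

*Example 1* Let $r=0$ and let the follower minimize $x_2^2$ subject to

$$x_1-x_2\le1,\qquad -x_1-x_2\le1,\qquad x_2\le1 .$$

Then $T$ is a triangle and IR is the graph of $\max\{0,|x_1|-1\}$ over $[-2,2]$. The extreme points of conv IR are $(\pm1,0)$ and $(\pm2,1)$, so $N=4$.

For $I\subseteq\{1,\dots,p\}$, consider the face

$$P_I=\{(x,u)\in E:\ s_i=0\ (i\in I),\ u_i=0\ (i\notin I)\}$$

of $E$. By the Karush-Kuhn-Tucker conditions, IR is the projection of the union of these faces. Their vertices are exactly the complementary vertices of $E$.

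**Theorem 1** *Fix all the data of problem* (1) *except $f_1$.*

1. *The set* conv IR *is a polytope and $N\le N_c$. For every $f_1$ there are at most $N_c$ strict local optimal solutions.*
2. *For some concave $f_1$ there are exactly $N$ global optimal solutions.*
3. *The problem can be solved with $N$ evaluations of $f_1$. A deterministic algorithm that accesses $f_1$ only through evaluations, and solves the problem for every concave $f_1$, needs at least $N-1$ evaluations in the worst case.*

*Proof* Since $T$ is bounded and $u\ge0$, the polyhedron $E$ contains no line and its recession directions have zero $x$-component. Hence the projection of $P_I$ is the convex hull of the projections of its vertices. This shows that conv IR is a polytope and that $N\le N_c$. By quasiconcavity, a strict local optimal solution is not interior to a segment contained in IR. So it is a vertex of the projection of some $P_I$, which completes part 1.

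Write $\operatorname{conv}\mathrm{IR}=\{x:\ell_j(x)\ge0\text{ for all }j\}$ with finitely many affine functions $\ell_j$, and put

$$F(x)=\min_j\min\{\ell_j(x),2\ell_j(x)\}.$$

This function is concave and is nonnegative on IR. At a vertex $v$, the gradients of the active $\ell_j$ span $\mathbb R^n$. Therefore the convex hull of these gradients and their doubles has an interior point $g_v$. It follows that, for some $\kappa>0$,

$$F(x)\le g_v^\top(x-v)-\kappa\|x-v\|\quad\text{for all }x\text{ and all vertices }v. \tag{3}$$

In particular $g_v^\top(x-v)>0$ on $\mathrm{IR}\setminus\{v\}$, and $f_1(x)=\min_v g_v^\top(x-v)$ proves part 2.

A quasiconcave function attains its minimum over conv IR at a vertex, and the vertices belong to IR. Thus $N$ evaluations suffice. For the lower bound, let

$$F_v(x)=\min\{F(x),\,g_v^\top(x-v)-\eta\},$$

where $\eta>0$ is so small that the closed balls of radius $\eta/\kappa$ about the vertices are disjoint. By (3), $F_v=F$ outside the ball about $v$. Since $F_v(v)<0$, all optimal solutions for $f_1=F_v$ lie in that ball.

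Suppose that an algorithm makes at most $N-2$ evaluations, and run it on $F$. Its evaluations miss the balls about two vertices $v$ and $v'$. It therefore returns the same point for $F_v$ and $F_{v'}$, and this point is not optimal for both. □

We shall twice use the fact that passing to a limit does not increase the number of vertices.

**Lemma 1** *Let $Z$ be a polytope. For small $\varepsilon>0$, let $Z_\varepsilon$ be uniformly bounded sets whose convex hulls are polytopes. Suppose that, as $\varepsilon\to0$, all cluster points of points of $Z_\varepsilon$ lie in $Z$, and $\operatorname{dist}(v,Z_\varepsilon)\to0$ for each vertex $v$ of $Z$. Then $\operatorname{conv}Z_\varepsilon$ has at least as many vertices as $Z$ for all small $\varepsilon$.*

*Proof* Each vertex $v$ is the unique maximizer of some linear function over $Z$. Let $v_\varepsilon$ be a vertex of $\operatorname{conv}Z_\varepsilon$ that maximizes the same function. Every cluster point of $v_\varepsilon$ lies in $Z$ and has at least the value of $v$, so $v_\varepsilon\to v$. Distinct vertices $v$ thus give distinct $v_\varepsilon$ for small $\varepsilon$. □

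## 3 Upper bounds on the number of extreme points

We start with a weighted vertex count. Its proof combines two known ideas. One is to classify the edges at a vertex by a linear function and by its negative, as in the proofs of the upper bound theorem by Alon and Kalai [1] and Seidel [18]. The other is the use of disjoint random events, as in Tuza's inequality for pairs of sets [19].

**Lemma 2** *Let $t_1,\dots,t_m$ be affine functions on an affine space, let $P=\{z:t_i(z)\ge0\text{ for all }i\}$, and let $D(v)=\{i:t_i(v)=0\}$. For all weights $\omega_i\in(0,1]$,*

$$\sum_{v\text{ vertex of }P}\ \prod_{i\in D(v)}\omega_i\ \le\ \prod_{i=1}^m\tau_i,\qquad\text{where }\ \tau_i=\frac{1+\sqrt{1+4\omega_i^2}}2 . \tag{4}$$

*Proof* Let $d$ be the dimension of the affine space. Apply the lexicographic perturbation of linear programming, replacing $t_i$ by $t_i+\varepsilon^i$. For small $\varepsilon>0$, each new vertex has exactly $d$ active inequalities, and these have linearly independent gradients. Moreover, each old vertex $v$ gives rise to a new vertex whose active set is contained in $D(v)$. That active set determines $v$. Since $\omega_i\le1$, the perturbation does not decrease the left-hand side of (4). We may therefore assume that $|D(v)|=d$ for all vertices $v$.

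Choose an affine function $\ell$ such that, at every vertex $v$, all the coefficients in the expansion

$$\ell=\ell(v)+\sum_{i\in D(v)}\lambda_i(v)\,t_i$$

are nonzero. Split $D(v)$ into $D^+(v)$ and $D^-(v)$ according to their signs. Let $X$ be a random subset of $\{1,\dots,m\}$ that contains each $i$ independently with probability $1-1/\tau_i$.

If $D^-(v)\subseteq X\subseteq D(v)$, then $v$ is the unique minimizer of $\ell$ over $\{z\in P:t_i(z)=0\text{ for }i\in X\}$. These events are therefore disjoint for different vertices. Using maximizers, the events $D^+(v)\subseteq X\subseteq D(v)$ are also disjoint. Hence, for either sign,

$$\sum_v\ \prod_{i\notin D(v)}\frac1{\tau_i}\prod_{i\in D^\pm(v)}\Big(1-\frac1{\tau_i}\Big)\le1 .$$

The Cauchy–Schwarz inequality now gives

$$\sum_v\ \prod_{i\notin D(v)}\frac1{\tau_i}\prod_{i\in D(v)}\sqrt{1-\frac1{\tau_i}}\le1 .$$

Since $\tau_i^2-\tau_i=\omega_i^2$, the square root equals $\omega_i/\tau_i$, and (4) follows. □

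**Theorem 2** *For every problem* (1), *$N\le N_c\le\sigma^p\varphi^r$.*

*Proof* For a complementary vertex $v$, let $\beta(v)$ be the number of indices $i$ with $u_i=s_i=0$. Then $v$ belongs to exactly $2^{\beta(v)}$ of the faces $P_I$, counted by their index sets. Thus

$$N_c=\sum_I\ \sum_{v\text{ vertex of }P_I}2^{-\beta(v)} . \tag{5}$$

In the affine space given by its equations, $P_I$ is defined by the $p$ inequalities $u_i\ge0$ $(i\in I)$ and $s_i\ge0$ $(i\notin I)$, together with the $r$ upper level inequalities. Exactly $\beta(v)$ of the first $p$ are active at $v$. Give them weight $1/2$, so that $\tau_i=\sigma/2$. Give the others weight $1$, so that $\tau_i=\varphi$. By Lemma 2, each of the $2^p$ inner sums in (5) is at most $(\sigma/2)^p\varphi^r$. □

*Remark 1* The count of complementary vertices uses no property of $Q$. It holds for every linear system with $p$ complementary pairs and $r$ further inequalities. With all weights equal to one, Lemma 2 recovers the known bound $\varphi^m$ for the number of vertices of a polyhedron given by $m$ inequalities.

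For strictly convex followers without upper level constraints, we can also take $n_1$ into account. The upper bound theorem [14] states that a $d$-dimensional polytope with at most $m$ facets has at most

$$\mu(d,m)=\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

vertices. For $m>d\ge2$, the polar of a cyclic polytope is a simple polytope with $m$ facets that attains this number. Below, $e$ denotes the vector of ones and Id the identity matrix.

**Theorem 3** *If $Q$ is positive definite and $R=\mathbb R^n$, then $N\le2^{p-n_1+1}\mu(n_1,p+1)$.*

*Proof* Fix a multiplier $u^*$ for each vertex of conv IR, and choose $C$ larger than all the numbers $\sqrt p\,\|u^*\|$. Let $Z_\varepsilon$ be the set of $x$ for which some $u$ satisfies

$$Qx_2+c(x_1)+A^\top u=0,\quad u\ge0,\quad s+\varepsilon u\ge0,\quad u^\top(s+\varepsilon u)=0 \tag{6}$$

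and $e^\top u\le C$. These sets are uniformly bounded for $\varepsilon\le1$, because $S=T$ is bounded and $s\ge-\varepsilon Ce$. Their cluster points as $\varepsilon\to0$ lie in IR.

Eliminating $x_2$ gives $s=Hu+a(x_1)$, where $H=AQ^{-1}A^\top$ and $a$ is affine. Since $H+\varepsilon\,\mathrm{Id}$ is positive definite, (6) has a unique solution for each $x_1$. Let $x^*$ be a vertex of conv IR, with slack $s^*$ and multiplier $u^*$, and solve (6) for $x_1=x_1^*$. Complementarity gives $(u-u^*)^\top(s+\varepsilon u-s^*)\le0$, that is,

$$(x_2-x_2^*)^\top Q(x_2-x_2^*)=(u-u^*)^\top H(u-u^*)\le\varepsilon\,(u^*-u)^\top u .$$

Hence $\|u\|\le\|u^*\|$, so $e^\top u\le C$, and $x_2\to x_2^*$. By Lemma 1, it suffices to bound the number of vertices of $\operatorname{conv}Z_\varepsilon$.

Split the system into $2^p$ faces as before, with $s+\varepsilon u$ in place of $s$. On each face, $u$ and $x_2$ are affine functions of $x_1$. So each face is affinely isomorphic to a polytope in $\mathbb R^{n_1}$ given by $p+1$ inequalities. It has at most $\mu(n_1,p+1)$ vertices; if it is not full-dimensional, perturb it first as in Lemma 2. At each vertex at least $n_1$ inequalities are active, so $\beta(v)\ge n_1-1$. The double counting (5) gives the bound. □

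## 4 Bilevel problems over a simplex

We call problem (1) a *least norm problem over a simplex* if $R=\mathbb R^n$, $Q=\mathrm{Id}$, $c=0$ and $S$ is an $n$-dimensional simplex given by $p=n+1$ inequalities.

A *standard polytope* is a bounded set

$$W=\{t\in\mathbb R^q:t\ge0,\ Gt=g\}$$

that contains a strictly positive vector, where $G$ is a $k\times q$ matrix of rank $k\ge1$. Its dimension is $q-k$. Its downward closure is the polytope

$$W^\downarrow=\{s\in\mathbb R^q:0\le s\le t\text{ for some }t\in W\}.$$

For an index set $J$, let $t^J$ be obtained from $t$ by setting the entries outside $J$ to zero. Since $W^\downarrow$ is the union of the boxes $[0,t]$, each of its vertices has the form $t^J$ with $t\in W$.

We first show that a least norm follower can produce as many extreme points as any such downward closure has. We then construct a downward closure with many vertices.

**Theorem 4** *For every standard polytope $W\subseteq\mathbb R^q$ there is a least norm problem over a simplex, with $p=q+4$ and $n_1=\dim W+1$, for which $N$ is at least the number of vertices of $W^\downarrow$.*

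*Proof* The aim is to make the optimality conditions, on one face of conv IR, a small perturbation of the system $G(s+u)=g$, $s,u\ge0$, $s^\top u=0$.

*Step 1: a positive definite matrix.* By row operations, we may assume that the last nonzero entry of row $j$ of $G$ lies in column $\pi(j)-1$, where $\pi(1)<\dots<\pi(k)\le q+1$. Put $\pi(k+1)=q+2$ and

$$\bar G=\begin{pmatrix}G&0&0\\0&1&0\end{pmatrix}\in\mathbb R^{(k+1)\times(q+2)},\qquad \bar g=\begin{pmatrix}g\\0\end{pmatrix}.$$

Let $\Pi$ be the matrix of the same size as $\bar G$ whose row $j$ is the unit vector with index $\pi(j)$. Fix $\varepsilon>0$. For a large number $\theta$, let $\Theta=\operatorname{diag}(\theta,\theta^2,\dots,\theta^{q+2})$ and define

$$U=\bar G+\varepsilon\Pi,\qquad V_0=\bar G-\varepsilon\Pi,\qquad Y=-\Theta U^\top,\qquad K_0=V_0Y .$$

The last nonzero entries of row $j$ of $U$ and $V_0$ are $\varepsilon$ and $-\varepsilon$, both in column $\pi(j)$. So, as $\theta\to\infty$,

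$$(K_0)_{jj}=(\varepsilon^2+o(1))\,\theta^{\pi(j)},\qquad (K_0)_{jl}=O\big(\theta^{\min\{\pi(j),\pi(l)\}}\big).$$

Let $K$ be the symmetric matrix that agrees with $K_0$ on and below the diagonal. Then $K-K_0$ is strictly upper triangular. With $\Omega=\operatorname{diag}(\theta^{\pi(1)},\dots,\theta^{\pi(k+1)})$ we obtain

$$\Omega^{-1/2}K\Omega^{-1/2}\to\varepsilon^2\mathrm{Id},\qquad (K-K_0)\Omega^{-1}\to0,\qquad \Pi Y\Omega^{-1}\to-\varepsilon\,\mathrm{Id}.$$

For the last limit, note that the entry $(j,l)$ equals $-\theta^{\pi(j)-\pi(l)}U_{l,\pi(j)}$, which vanishes for $j>l$.

We can therefore fix $\theta$ so that $K$ is positive definite, $\Pi Y$ is invertible, and

$$\Delta=(K-K_0)(\Pi Y)^{-1}\Pi$$

has operator norm at most $\varepsilon$. The last row of $\Delta$ is zero, and $V=V_0+\Delta$ satisfies

$$VY=K. \tag{7}$$

*Step 2: the bilevel problem.* Choose $C>\max_{t\in W}e^\top t$ and let

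$$S=\{(s,h)\in\mathbb R^{q+2}\times\mathbb R:\ s\ge0,\ e^\top s\le C+h,\ h\le1\}.$$

This is a simplex with $q+4$ facets, since its slacks add up to the constant $C+1$. Let $\Gamma$ be a $(q-k+1)\times(q+2)$ matrix whose kernel is the column space of $Y$. Define the upper and lower level variables by

$$x_1=\Gamma s,\qquad x_2=\big(K^{-1/2}(Vs-\bar g),\,h\big).$$

By (7), this is an invertible affine change of coordinates. The follower minimizes $\frac12\|x_2\|^2$. For fixed $x_1$, the follower can vary $h$ and can move $s$ along the columns of $Y$.

Let $\tilde u$, $\lambda$ and $\lambda'$ be the multipliers of the three groups of constraints of $S$, and put $u=\Theta\tilde u$. Since $Y^\top V^\top K^{-1}=\mathrm{Id}$, the stationarity conditions are

$$Vs+Uu+\lambda Y^\top e=\bar g,\qquad h-\lambda+\lambda'=0 .$$

If $h\le0$, complementarity gives $\lambda'=0$, and then $h=\lambda=0$. Hence $h\ge0$ on IR. As $s_{q+2}\ge0$ too, the convex hull of

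$$Z_\varepsilon=\mathrm{IR}\cap\{h=0,\ s_{q+2}=0\}$$

is a face of conv IR.

On $Z_\varepsilon$, stationarity reduces to $Vs+Uu=\bar g$. Its last equation reads $s_{q+1}+u_{q+1}+\varepsilon u_{q+2}=0$, which forces these three variables to vanish. Dropping the zero coordinates, $Z_\varepsilon$ is exactly the set of $s\in\mathbb R^q$ for which some $u\in\mathbb R^q$ satisfies

$$G(s+u)+\Delta_1s+\Delta_2u=g,\quad s,u\ge0,\quad s^\top u=0,\quad e^\top s\le C. \tag{8}$$

Here $\Delta_1$ and $\Delta_2$ are submatrices of $\Delta-\varepsilon\Pi$ and $\varepsilon\Pi$, so $\|\Delta_1\|\le2\varepsilon$ and $\|\Delta_2\|\le\varepsilon$.

*Step 3: the limit $\varepsilon\to0$.* Since $W$ is nonempty and bounded, there is $\kappa>0$ with $\|Gt\|\ge\kappa\|t\|$ for all $t\ge0$. Thus (8) implies $(\kappa-3\varepsilon)\|s+u\|\le\|g\|$. The solutions of (8) are therefore uniformly bounded for small $\varepsilon$. Every cluster point satisfies $s+u\in W$, and so $s\in W^\downarrow$.

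Conversely, let $t\in W$ be strictly positive and let $J$ be any index set. Substituting $s=y^J$ and $u=y-y^J$ turns the first equation of (8) into $G_\varepsilon y=g$, where $G_\varepsilon\to G$. Since $G$ has full row rank, there are solutions $y\to t$. For small $\varepsilon$ they are positive and satisfy $e^\top y\le C$, so they give solutions of (8). Hence $\operatorname{dist}(t^J,Z_\varepsilon)\to0$. The strictly positive vectors are dense in $W$, so this holds for every $t\in W$.

By Lemma 1, for small $\varepsilon$ the face $\operatorname{conv}Z_\varepsilon$ has at least as many vertices as $W^\downarrow$. □

It is not enough to choose $W$ with many vertices. If $t$ is a vertex of $W$, the point $t^J$ may be dominated by another point of $W^\downarrow$ with the same support and fail to be extreme. We prevent this by linking several copies of a polytope through the following configuration, which goes back to Gale [10]; see also [13, Sect. 3.5].

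**Lemma 3** *Let $d,\kappa$ be positive integers, let $m=d+2\kappa-1$, and let $\gamma_i=(-1)^i(1,i,\dots,i^{d-1})^\top$ for $1\le i\le m$. For every nonzero $w\in\mathbb R^d$, at least $\kappa$ of the numbers $\gamma_i^\top w$ are positive.*

*Proof* We have $\gamma_i^\top w=(-1)^i\psi(i)$ for a nonzero polynomial $\psi$ of degree less than $d$. Suppose that at most $\kappa-1$ of these numbers are positive. Delete their indices one at a time, each together with a neighbor in the remaining sequence. At least $d+1$ indices remain, and they alternate in parity. The divided difference of $\psi$ on $d+1$ consecutive remaining indices is zero, and its terms all have the same weak sign. So $\psi$ vanishes at these $d+1$ points, a contradiction. □

**Lemma 4** *Let $P$ be a simple $d$-dimensional polytope with $m$ facets and $\mu$ vertices, where $d\ge1$ and $m-d$ is odd. For all $L\ge1$ and $q\ge(L+1)m$ there is a standard polytope $W\subseteq\mathbb R^q$ of dimension $dL$ such that $W^\downarrow$ has at least $(2^{m-d-1}\mu)^L$ vertices.*

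*Proof* Write $m=d+2\kappa-1$ and, after a translation, $P=\{z:a_i^\top z\le1,\ 1\le i\le m\}$. For $w=(w_1,\dots,w_L)\in\mathbb R^{dL}$, put $w_0=w_{L+1}=0$ and

$$t_{l,i}(w)=1-a_i^\top w_l-\delta\,\gamma_i^\top w_{l+1},\qquad 0\le l\le L,\quad 1\le i\le m .$$

We call the indices with a fixed $l$ a block. Append coordinates equal to $1$ to obtain an affine map $t:\mathbb R^{dL}\to\mathbb R^q$, and let $W$ be the set of its nonnegative values.

For $\delta=0$, the inequalities $t(w)\ge0$ define the simple polytope $P^L$. Fix $\delta>0$ so small that each of its $\mu^L$ vertices persists with the same active set. Let $w^*$ be one of the resulting vertices and let $D$ be its active set. It has $d$ indices in each block $l\ge1$ and none in block $0$.

Let $J$ consist of block $0$ and, in each block $l\ge1$, of at least $\kappa$ of the $2\kappa-1$ indices outside $D$. There are $2^{(m-d-1)L}$ such sets $J$. The union $D\cup J$ omits at most $\kappa-1$ indices of each block. We claim that

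$$\text{for every }w\ne0\text{ there is }\nu\in D\cup J\text{ with }t_\nu(w)<1. \tag{9}$$

Indeed, let $l\ge1$ be the first index with $w_l\ne0$. Then $t_{l-1,i}(w)=1-\delta\gamma_i^\top w_l$. By Lemma 3 this is less than $1$ for at least $\kappa$ values of $i$, and one of the corresponding indices lies in $D\cup J$.

By (9), the map $t$ is injective and the set $\{w:t(w)\ge0\}$ is bounded. Since $t(0)=e$, the set $W$ is a standard polytope of dimension $dL$. Moreover, (9) and Stiemke's theorem of the alternative [12] give a strictly positive linear dependence among the linear functions $1-t_\nu$, $\nu\in D\cup J$. Thus there are $\alpha_\nu>0$ with

$$\sum_{\nu\in D\cup J}\alpha_\nu t_\nu(w)=1\quad\text{for all }w .$$

If $0\le s\le t(w)$, then

$$\sum_{\nu\in J}\alpha_\nu s_\nu-\sum_{\nu\notin J}s_\nu\ \le\ \sum_{\nu\in J}\alpha_\nu t_\nu(w)\ \le\ 1 .$$

Equality holds throughout exactly when $s=t(w)^J$ and $t_\nu(w)=0$ for all $\nu\in D$. The latter condition means $w=w^*$. Hence $t(w^*)^J$ is a vertex of $W^\downarrow$. This vertex determines $J$, which is its support. It then determines $w^*$ by the equality case. So the pairs $(w^*,J)$ give distinct vertices. □

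We can now show that the bounds of Sect. 3 have the right exponential order.

**Theorem 5** *There is an absolute constant $C_0$ such that, for every sufficiently large $p$, some least norm problem over a simplex with $p$ facets has*

$$N\ge\sigma^{\,p-C_0\sqrt{p\log p}} .$$

*For every such $p$ and every $r\ge1$, some problem* (1) *with $p$ lower level inequalities, $r$ upper level inequalities, $Q=\mathrm{Id}$ and $c=0$ has*

$$N\ge\sigma^{\,p-C_0\sqrt{p\log p}}\;\varphi^{r-1}/r .$$

*Proof* The numbers $b_m=\sum_{j=0}^{\lfloor m/2\rfloor}2^{m-2j}\binom{m-j}{j}$ satisfy $b_0=1$, $b_1=2$ and $b_m=2b_{m-1}+b_{m-2}$. Hence $b_m\ge\sigma^{m-1}$. Let $m\ge5$ be odd. Then the sum has $(m+1)/2$ terms, and the term $j=0$ does not exceed the term $j=1$. So some even $d$ with $2\le d\le m-1$ satisfies

$$2^{m-d-1}\mu(d,m)\ge\frac{\sigma^{m-1}}{m+1}.$$

Apply Lemma 4 to the polar of the corresponding cyclic polytope, with $q=p-4$ and $L=\lfloor q/m\rfloor-1$. Then apply Theorem 4. Since $p-4-2m\le mL\le p$, we get

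$$N\ge\Big(\frac{\sigma^{m-1}}{m+1}\Big)^L\ge\sigma^{p-4-2m}\big(\sigma(m+1)\big)^{-p/m}.$$

Taking for $m$ an odd integer nearest to $\sqrt{p\log p}$ proves the first assertion.

For the second, the Fibonacci recurrence gives $\sum_j\binom{r-j}{j}\ge\varphi^{r-1}$. For $r\ge3$ the sum has at most $r$ terms, and a largest one has $2\le2j\le r-1$. Hence some polytope $P'$ with $r$ facets has at least $\varphi^{r-1}/r$ vertices. Give the leader additional variables that are constrained to $P'$ and do not occur in the lower level. The inducible region becomes $\mathrm{IR}\times P'$, so $N$ is multiplied by the number of vertices of $P'$. For $r\le2$ we have $\varphi^{r-1}/r\le1$, and redundant inequalities suffice. □

By Theorem 1, the bounds of Theorems 2 and 5 also describe the worst-case number of evaluations of $f_1$ and the largest possible number of strict local optimal solutions. They also limit how far the polyhedron (2), which has $2p+r$ inequalities, can be reduced.

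**Corollary 1** *Consider one of the problems of Theorem* 5. *Let $E'$ be a polyhedron of any dimension, given by $m$ inequalities and any number of equations. Let $\Phi$ be any map from its vertices to $\mathbb R^n$. Suppose that for every linear $f_1$ some vertex is mapped to an optimal solution. Then*

$$m\ge\frac{\log\sigma}{\log\varphi}\,p+r-O\big(\sqrt{p\log p}+\log(r+1)\big),\qquad \frac{\log\sigma}{\log\varphi}=1.8315\ldots$$

*Proof* Each vertex of conv IR is the unique optimal solution for some linear $f_1$. So $E'$ has at least $N$ vertices. By Remark 1, it has at most $\varphi^m$. □

Finally, we obtain the exact growth rate for every proportion of upper level variables.

**Corollary 2** *For $0<\xi<1$, let*

$$\rho(\xi)=(2-\xi)^{1-\xi/2}\,\xi^{-\xi/2}\,(1-\xi)^{\xi-1}.$$

*Every sequence of problems* (1) *with $Q$ positive definite, $R=\mathbb R^n$, $p\to\infty$ and $n_1/p\to\xi$ satisfies $\limsup N^{1/p}\le\rho(\xi)$. Some such sequence, consisting of least norm problems over simplices, satisfies $N^{1/p}\to\rho(\xi)$.*

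*Proof* By Stirling's formula, $\big(2^{m-d}\mu(d,m)\big)^{1/m}\to\rho(\xi)$ when $m\to\infty$ and $d/m\to\xi$. The first assertion thus follows from Theorem 3. For the second, repeat the construction of Theorem 5 with odd $m\sim\sqrt p$ and even $d\sim\xi m$. Then $mL\sim p$, $n_1=dL+1\sim\xi p$ and $N\ge\big(2^{m-d-1}\mu(d,m)\big)^L$. □

*Remark 2* The rate $\rho(\xi)$ tends to $2$ as $\xi\to0$, in agreement with the count of active sets. Its maximum $\sigma$ is attained only at $\xi=1-1/\sqrt2$. In the worst problems over a simplex, the leader therefore controls about 29% of the variables.

## 5 Conclusions

For optimistic QQB problems with bounded constraint region, we have determined the exponential order of the number of extreme points that may have to be examined. Each lower level inequality contributes a factor $1+\sqrt2$, and each upper level inequality a factor $(1+\sqrt5)/2$. Measured in evaluations of a general quasiconcave upper level objective function, the enumeration proposed in [6] is optimal in the worst case up to a subexponential factor, provided it is restricted to complementary vertices. Requiring the constraint region to be a simplex, the follower to minimize a norm and the upper level constraints to be absent does not lower the base $1+\sqrt2$.

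The bound on evaluations is not a running time bound for explicitly given objective functions. For linear $f_1$, for instance, $2^p$ linear programs suffice. We have not determined the subexponential factor between Theorems 2 and 5, nor estimated the size of the coefficients in the examples. It also remains open where, between $1.83p$ and $2p$, the worst-case number of inequalities of a smallest enlarged polyhedron lies.
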